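# Distributionally Robust Offline Contextual Pricing from Finitely Many Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for offline pricing over a continuum of prices usually require the logging policy to have positive density at every price. We study logs that contain only $K$ fixed prices, including the two ends of the price range, in the additive valuation model with unknown mean utility and unknown noise distribution. When the noise CDF has two bounded derivatives, we determine the minimax distributionally robust regret up to a factor $\sqrt{\log T}$. The characterization holds for every such menu, jointly in the sample size $T$ and the error of black-box nuisance estimates. It depends on the arithmetic of the price gaps. Equally spaced prices give constant regret, three generic prices give $T^{-1/3}$, and four generic prices give the full-overlap rate $T^{-2/5}$. When the noise CDF is only Lipschitz, a nonlinear obstruction changes the answer. For $K$ generic prices the minimax rate is $T^{-(K-2)/(3K-3)+o(1)}$, even with exact nuisances, and so never reaches the full-overlap rate $T^{-1/3}$.

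## 1 Introduction

A seller who personalizes prices often has to learn from past transactions, and then deploy the result in a market that has changed. Distributionally robust off-policy evaluation and learning (OPE/L) addresses both difficulties. For continuous prices and valuations $f(X)+Z$, Xu et al. (2026) obtain regret $\tilde{\mathcal O}_p(T^{-s/(2s+1)})$, where $s\in\{1,2\}$ is the smoothness of the noise CDF.

Their estimator smooths over logged prices near the target price, so it needs overlap on the whole price interval. Price experiments, however, typically offer only a few prices. Methods designed for such data generally return bounds on the missing demands, and these bounds do not shrink to a point as data accumulate.

In this paper, we use a feature of the model that kernel estimators ignore. Since $Z$ is independent of $X$, a change of context has the same effect as some change of price. We determine how far this can replace overlap. Our contributions are the following.

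**Distributionally Robust Off-policy Evaluation (OPE).** We estimate the robust value of policies whose prices never occur in the log (Section 3). The estimator uses black-box nuisance estimates with error $b$ and solves $\mathcal O(\log T)$ convex programs. Its error is governed by an explicit functional of the menu.

**Distributionally Robust Off-policy Learning (OPL).** For $s=2$, this functional is the minimax regret of every menu up to $\sqrt{\log T}$, including its dependence on $b$ (Section 4). For $s=1$, the same holds when $b\ge T^{-1/3}$, and for generic menus more accurate nuisances do not improve the exponent. A linearized analysis would wrongly predict that four prices also suffice when $s=1$.

**Table 1.** Minimax regret on the price range $[1,2]$, up to factors $T^{o(1)}$. "Generic" means Diophantine (Definition 2.6), which includes almost every menu. The first row assumes known propensities, and its upper bound is due to Xu et al. (2026). All other bounds are proved here.

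| Logged prices | $s=1$ | $s=2$ |
|---|---|---|
| Uniform on $[1,2]$ | $T^{-1/3}$ | $T^{-2/5}$ |
| Equally spaced, e.g. $1,\frac43,\frac53,2$ | constant | constant |
| Three generic, e.g. $1,\sqrt2,2$ | $T^{-1/6}+b^{1/2}$ | $T^{-1/3}+b^{4/3}$ |
| Four generic, e.g. $1,2^{1/3},2^{2/3},2$ | $T^{-2/9}+b^{2/3}$ | $T^{-2/5}+b^{8/5}$ |
| $K\ge4$ generic | $(T^{-1/3}+b)^{\frac{K-2}{K-1}}$ | $T^{-2/5}+b^{\frac{4K-8}{2K-3}}$ |

### 1.1 Related Work

**Off-Policy Evaluation/Learning.** Kallus & Zhou (2018) study continuous treatments by kernel smoothing. Robust methods were developed by Kallus et al. (2022) for discrete actions, and by Leung et al. (2025) and Xu et al. (2026) for continuous ones. All assume overlap. Without it, Khan et al. (2023) and Bian et al. (2024) derive partial identification bounds from smoothness and monotonicity. Our formulation of nuisance error follows the structure-agnostic viewpoint of Balakrishnan et al. (2023).

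**Contextual Pricing.** Chen et al. (2024) estimate our valuation model from continuously randomized prices. Pitman & Torgovitsky (2026) give sharp bounds for finite price experiments without the additive structure. Lewbel et al. (2011) show that the additive model is not identified from two prices, and work with price designs that become dense. We know of no earlier vanishing regret bound for this nonparametric model with a fixed finite menu.

**Functional Equations and Small Divisors.** Identification from incommensurable shifts is an established idea in measurement theory (Levine, 1970) and in models with discrete instruments (D'Haultfœuille & Février, 2015). Diophantine approximation governs minimax rates in linear boxcar deconvolution (Johnstone & Raimondo, 2004), where additional channels help (De Canditiis & Pensky, 2006). In our problem, the coordinate in which the operator is a shift is itself the unknown, and the contexts enter through an estimated index. These features produce the nuisance terms and the $s=1$ column of Table 1.

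Our estimator borrows multiscale residual tests (Dümbgen & Spokoiny, 2001) and continuation in frequency (Chen, 1997). The lower bound for $s=1$ borrows fragmentation and the infinite-repetition trick for homeomorphisms (Anderson, 1958; Mather, 1971), and the use of a commutator as a switch (Barrington, 1989).

## 2 Problem Formulation

### 2.1 Offline Contextual Pricing

A buyer with context $X$ has valuation $f(X)+Z$, where $Z$ is independent of $X$. Both $f$ and $F_Z(z)=\mathbb P(Z<z)$ are unknown. The feasible prices are $\mathcal P=[1,2]$. We observe i.i.d. triples $(x_t,p_t,y_t)_{t\le T}$, with $T\ge4$ and $y_t=\mathbf 1\{f(x_t)+z_t\ge p_t\}$. Logged prices belong to a *menu*
$$\{1+\theta_1,\dots,1+\theta_K\},\qquad 0=\theta_1<\dots<\theta_K=1 .$$
Put $m=K-2$ and $\vartheta=(\theta_2,\dots,\theta_{K-1})$. Define
$$u(x)=1-f(x),\qquad q(x,p)=F_Z(u(x)+p-1),\qquad w(x)=q(x,1).$$
Thus $q$ is the no-purchase probability.

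Fix an integer $s\ge1$ and a constant $M\ge1$. Let $\mathcal H$ be the convex set of functions $G:\mathbb R\to\mathbb R$ such that $G^{(s-1)}$ is Lipschitz and, almost everywhere, $G'\ge1/M$ and $|G^{(i)}|\le M$ for $1\le i\le s$.

**Assumption 2.1 (Logging).** The price is independent of $Z$ given $X$. The $k$th menu price has propensity $\pi_0(k|x)\ge1/M$.

**Assumption 2.2 (Heterogeneity).** The function $u$ takes values in an interval $[u_-,u_+]$ of length at least $1+1/M$. Every subinterval $I$ satisfies $\mathbb P(u(X)\in I)\ge|I|/M$.

**Assumption 2.3 (Noise Distribution).** On $[u_-,u_++1]$, we have $F_Z\ge1/M$ and $F_Z=H^{-1}$ for some $H\in\mathcal H$.

**Assumption 2.4 (Nuisance Estimates).** We are given $\hat w\in[0,1]$ and $\hat\pi_0\in[1/M,1]$, fitted on separate data and treated as fixed. They satisfy $\|\hat w-w\|_\infty\le b$ and $\|\hat\pi_0-\pi_0\|_\infty\le b$.

The heterogeneity condition, the lower bound on the noise density, and the accuracy of $\hat w$ are what we assume in place of overlap. Estimating $w$ is an ordinary regression at one logged price.

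The estimator uses $s$, $M$ and $b$. Positive constants $c,C$ depend only on $(s,K,M)$, and in lower bounds also on $\delta$. They do not depend on the menu.

### 2.2 Distributionally Robust Performance

Let $\Pi$ be a class of policies $\pi:\mathcal X\to\mathcal P$ with pseudo-dimension at most $d_\Pi$, where $d_\Pi\ge1$. Suprema over $\Pi$ are assumed measurable. For $\delta\ge0$, let $R_\delta(\pi)$ be the infimum of expected revenue over laws $\mathbf P$ of $(X,Z)$ with $D_{\rm KL}(\mathbf P\|\mathbf P_0)\le\delta$, where $\mathbf P_0$ is the true law. The regret is ${\rm Reg}(\pi)=\sup_{\pi'\in\Pi}R_\delta(\pi')-R_\delta(\pi)$.

KL duality for bounded rewards (Hu & Hong, 2013, Theorem 1) gives
$$R_\delta(\pi)=\sup_{\alpha>0}\{-\alpha\log W(\pi,\alpha)-\alpha\delta\},\tag{1}$$
$$W(\pi,\alpha)=1-\mathbb E\big[(1-q(X,\pi(X)))(1-e^{-\pi(X)/\alpha})\big].$$

### 2.3 The Rate of a Menu

Define $g_k(\omega)=H^{-1}(H(\omega)+\theta_k)$. These *transfer maps* are observable on the range of $w$, because $q(x,1+\theta_k)=g_k(w(x))$. They satisfy the Abel equations
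$$H(g_k(\omega))-H(\omega)=\theta_k .\tag{2}$$
If $H$ is replaced by $H+a\circ H$, the residual in (2) is $a(u+\theta_k)-a(u)$, where $u=H(\omega)$. A periodic distortion of frequency $n$ is therefore hard to detect when all the numbers $n\theta_k$ are close to integers.

Write ${\rm e}(z)=e^{2\pi iz}$, and let $\|z\|$ be the distance from $z$ to $\mathbb Z$.

**Definition 2.5.** Let $\lambda_n=(\sum_k|{\rm e}(n\theta_k)-1|^2)^{1/2}$ and
$$V_N=\Big(\sum_{1\le n<N}\lambda_n^{-2}\Big)^{1/2},\qquad A_N=\max_{1\le n<N}\lambda_n^{-1},$$
with $V_1=A_1=0$ and $1/0=\infty$. For $\eta>0$ and $\beta\ge0$, the *rate of the menu* is
$$\mathfrak r(\eta,\beta)=\min_{N\ge1}\{N^{-s}+\eta V_N+\beta A_N\}.$$

The three terms represent approximation error, sampling error and nuisance bias. Since $\lambda_n\le2\sqrt K$, for $N\ge2$ we have
$$V_N\ge A_N\ge c,\qquad V_N\ge c\sqrt N.\tag{3}$$

**Definition 2.6.** A menu with $K\ge3$ is *Diophantine* if for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n\ge1$ and $j\in\mathbb Z^m\setminus\{0\}$,
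$$\max_k\|n\theta_k\|\ge c_\varepsilon n^{-1/m-\varepsilon},\qquad \|j\cdot\vartheta\|\ge c_\varepsilon|j|_\infty^{-m-\varepsilon}.$$

**Lemma 2.7.**

(i) Every menu with $K\ge3$ has $A_N\ge cN^{1/m}$ for $N\ge2$.

(ii) A Diophantine menu has $A_N=N^{1/m+o(1)}$ and $V_N=N^{\max(1/m,1/2)+o(1)}$.

(iii) For $K\ge3$, almost every menu is Diophantine. So is the geometric menu $\{2^{i/(K-1)}:0\le i<K\}$.

(iv) For every integer $Q\ge2$, some menu of at most four multiples of $1/Q$ has $V_N\le C\sqrt N\log Q$ for all $N\le Q$.

## 3 Distributionally Robust Policy Evaluation

### 3.1 Estimation by Frequency Doubling

Set $\bar s=\min(s,2)$ and
$$\eta=\sqrt{\log T/T},\qquad h=\max\{b,\eta^{2/(\bar s+2)}\},\qquad\beta=h^{\bar s},\qquad\nu_N=\eta V_N+\beta A_N .$$
Split the sample into halves $\mathcal I_1$ and $\mathcal I_2$.

**Transfer maps.** Let $\underline w$ and $\overline w$ be the smallest and largest values of $\hat w(x_t)$ on $\mathcal I_1$, and put $J=[\underline w+20h,\overline w-20h]$. Define bins $\mathcal X_j=\{x:|\hat w(x)-10jh|\le2h\}$. For each $j$ with $10jh\in[\underline w+h,\overline w-h]$, compute
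$$\hat q_{jk}=\frac{\sum_{t\in\mathcal I_1}\gamma_{tjk}(1-y_t)}{\sum_{t\in\mathcal I_1}\gamma_{tjk}},\qquad\gamma_{tjk}=\frac{\mathbf 1\{x_t\in\mathcal X_j,\ p_t=1+\theta_k\}}{\hat\pi_0(k|x_t)} .$$
Let $\hat g_k$ be the piecewise linear interpolant of the points $(\hat q_{j1},\hat q_{jk})$, extended by constants. If abscissas tie, keep one of the points. The empirical residual of a candidate $G$ is
$$\hat r_{G,k}=G\circ\hat g_k-G-\theta_k .$$

**Residual tests.** Let $\varrho(t)=\min\{1,2(1-|t|)_+\}$. For $N\ge2$ with $V_N<\infty$, define the real trigonometric polynomials
$$\psi_{N,k}(z)=\sum_{0<|n|<N}\varrho(n/N)\,\frac{{\rm e}(-n\theta_k)-1}{\lambda_n^2}\,{\rm e}(nz).$$
For a function $r$ on $J$, define two seminorms, with $I$ ranging over subintervals of $J$:
$$[r]=\sup_I\frac{|\int_Ir|}{\eta\sqrt{|I|}+\beta|I|},\qquad [r]_{G,N}=[r]+\frac1{\nu_N}\sup_{I,z,k}\Big|\int_I\psi_{N,k}(z-G(\omega))\,r(\omega)\,d\omega\Big|.$$

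The polynomials $\psi_{N,k}$ invert (2) in the unknown coordinate $H$. The algorithm therefore uses the fit at frequency $N/2$ as its coordinate at frequency $N$.

**Algorithm 1 (Robust OPE from a finite menu).**

1. Compute $J$ and the maps $\hat g_k$. If they are undefined, set $\hat H={\rm id}$ and go to Step 4.
2. If $s=1$, choose $\hat H\in\mathcal H$ to minimize $\max_k\sup_J|\hat r_{G,k}|$, to within $\beta$.
3. If $s\ge2$, let $N_*=2^{i_*}$ be the largest power of two with $\nu_N\le N^{-s}$. Start from $G_0={\rm id}$. For $i=1,\dots,i_*$, choose $G_i\in\mathcal H$ to minimize the convex function $G\mapsto\max_k[\hat r_{G,k}]_{G_{i-1},2^i}$, to within $1$. Set $\hat H=G_{i_*}$.
4. Let $\hat Q(\omega,p)=\hat H^{-1}(\hat H(\omega)+p-1)$. For $t\in\mathcal I_2$, define
$$\tilde q_t(p)=\hat Q(\hat w(x_t),p)+\partial_\omega\hat Q(\hat w(x_t),p)\,\frac{\mathbf 1\{p_t=1\}}{\hat\pi_0(1|x_t)}\,(1-y_t-\hat w(x_t)),$$
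omitting the second term if $s=1$.
5. Obtain $\hat R_\delta(\pi)$ from (1), with $W$ replaced by
$$\hat W(\pi,\alpha)=\max\Big\{\frac1M,\ 1-\frac1{|\mathcal I_2|}\sum_{t\in\mathcal I_2}(1-\tilde q_t(\pi(x_t)))(1-e^{-\pi(x_t)/\alpha})\Big\}.$$

### 3.2 Finite-Sample Analysis

**Theorem 3.1.** Suppose Assumptions 2.1–2.4 hold. For every menu, with probability at least $1-C/T$,
$$\sup_{x,\ p\in\mathcal P}|\hat Q(w(x),p)-q(x,p)|\le C\,\mathfrak r(\eta,\beta).$$
Moreover,
$$\mathbb E\sup_{\pi\in\Pi}|\hat R_\delta(\pi)-R_\delta(\pi)|\le C\big(\mathfrak r(\eta,\beta)+\sqrt{d_\Pi/T}\big).$$

The complexity of the policy class enters only at the parametric rate, because all policies share the estimate $\hat H$.

## 4 Distributionally Robust Policy Learning

### 4.1 Learning Algorithm

Let $\hat\pi$ maximize $\hat R_\delta$ over $\Pi$, to within $1/T$. Then ${\rm Reg}(\hat\pi)\le2\sup_\pi|\hat R_\delta(\pi)-R_\delta(\pi)|+1/T$, so Theorem 3.1 gives the following.

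**Theorem 4.1.** Under Assumptions 2.1–2.4, for every menu,
$$\mathbb E\,{\rm Reg}(\hat\pi)\le C\big(\mathfrak r(\eta,\beta)+\sqrt{d_\Pi/T}\big).$$

### 4.2 Statistical Performance Guarantee

Our lower bounds already hold for a class $\Pi_0$ of two policies. It is constructed in Appendix C.1 and depends only on $\delta$. Define
$$\mathfrak M(T,b)=\inf_{\hat\pi}\sup\mathbb E\,{\rm Reg}(\hat\pi).$$
The infimum is over possibly randomized learners with values in $\Pi_0$. The supremum is over models and nuisance estimates satisfying Assumptions 2.1–2.4. Throughout this subsection, $M$ is at least a constant $M_0(s,K,\delta)$.

**Theorem 4.2 (Lower bounds for every menu).** There is $b_0=b_0(K,\delta)>0$ such that the following hold.

(i) For every $s\ge1$, $\mathfrak M(T,0)\ge c\,\mathfrak r(T^{-1/2},0)$.

(ii) Let $s\in\{1,2\}$, and let $b$ be at most $b_0$ and at most the smallest gap of the menu. Then $\mathfrak M(T,b)\ge c\,\mathfrak r(T^{-1/2},b^s)$.

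(iii) If logged prices are instead uniform on $\mathcal P$, the minimax regret is at least $cT^{-s/(2s+1)}$, even with exact nuisances.

For $s=1$, part (i) gives only $T^{-1/4}$ with three generic prices and $T^{-1/3}$ with four. The actual rates are slower.

**Theorem 4.3 (Lipschitz noise CDF).** Let $s=1$ and let the menu be Diophantine. For every $\varepsilon>0$ and all sufficiently large $T$,
$$\mathfrak M(T,0)\ge T^{-\frac{K-2}{3(K-1)}-\varepsilon}.$$

Reaching an unlogged price requires composing many transfer maps. The proof arranges these maps into commutators. Each one equals either the identity or a small displacement, depending on the parity of random shifts that are too fine to observe. The hidden displacements accumulate along the composition.

**Corollary 4.4 (Minimax regret).** Let $b$ be at most $b_0$ and at most the smallest gap of the menu.

(i) Suppose that $s=2$, or that $s=1$ and $b\ge T^{-1/3}$, or that $s\ge3$ and $b\le T^{-1/4}$. Then
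$$c\,\mathfrak r(T^{-1/2},b^{\bar s})\le\mathfrak M(T,b)\le C\sqrt{\log T}\;\mathfrak r(T^{-1/2},b^{\bar s}).$$

(ii) For a Diophantine menu and $s\in\{1,2\}$, $\mathfrak M(T,b)$ is given by Table 1 up to $T^{o(1)}$. For every $s\ge2$ and $b\le T^{-1/4}$, it is $T^{-s/(2s+2)+o(1)}$ if $K=3$, and $T^{-s/(2s+1)+o(1)}$ if $K\ge4$.

(iii) If all menu prices are multiples of $1/Q$, then $\mathfrak M(T,b)\ge cQ^{-s}$. For $s\ge2$ and $b\le T^{-1/4}$, some menu of at most four such prices attains $Q^{-s}+T^{-s/(2s+1)}$, up to logarithms in $T$ and $Q$.

Part (iii) shows that irrational prices are not needed. With four suitable prices in whole cents, the error floor is set by the size of a cent rather than by the gaps in the menu.

## 5 Conclusion

In the additive valuation model, customer heterogeneity can replace overlap. Four generic prices recover the full-overlap exponent when the noise CDF has two bounded derivatives and the nuisances converge at rate $T^{-1/4}$. No fixed number of generic prices does so when the CDF is only Lipschitz.

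Two regimes are not characterized: $s\ge3$ with $b\gg T^{-1/4}$, and $s=1$ with $b\ll T^{-1/3}$ for non-Diophantine menus. The results rely on exact independence of the noise and the context. We have not optimized constants or tested the estimator numerically.

## References

Anderson, R. D. (1958). The algebraic simplicity of certain groups of homeomorphisms. *Amer. J. Math.* 80.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38.

Bian, Z., Wang, L., and Qi, Z. (2024). A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation.* Cambridge University Press.

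Chen, E., Chen, X., Gao, L., and Li, J. (2024). Dynamic contextual pricing with doubly non-parametric random utility models. arXiv:2405.06866.

Chen, Y. (1997). Inverse scattering via Heisenberg's uncertainty principle. *Inverse Problems* 13.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* 33.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Hu, Z. and Hong, L. J. (2013). Kullback–Leibler divergence constrained distributionally robust optimization. Optimization Online.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

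Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS.*

Kallus, N., Mao, X., Wang, K., and Zhou, Z. (2022). Doubly robust distributionally robust off-policy evaluation and learning. *ICML.*

Khan, S., Saveski, M., and Ugander, J. (2023). Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812.

Leung, C. H., et al. (2025). Distributionally robust policy evaluation and learning for continuous treatment with observational data. *AAAI.*

Levine, M. V. (1970). Transformations that render curves parallel. *J. Math. Psych.* 7.

Lewbel, A., McFadden, D., and Linton, O. (2011). Estimating features of a distribution from binomial data. *J. Econometrics* 162.

Mather, J. N. (1971). The vanishing of the homology of certain groups of homeomorphisms. *Topology* 10.

Pitman, I. and Torgovitsky, A. (2026). Distribution-free inference on willingness-to-pay in binary choice experiments. arXiv:2612.47305.

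Xu, M., Yin, X., Zhang, Y., Han, Y., Shen, H., and Chen, C. (2026). Doubly robust distributionally robust offline contextual pricing. *ICML*; arXiv:2610.30957.

## A Proof of Results in Section 2

**Proof of Lemma 2.7.** The arguments for (i) and (iii) are classical (Cassels, 1957). We use $\lambda_n\asymp\max_k\|n\theta_k\|$.

(i) Two of the $N$ points $n\vartheta\in(\mathbb R/\mathbb Z)^m$, $0\le n<N$, lie within $CN^{-1/m}$ of each other. Take their difference.

(ii) The claim about $A_N$ follows from (i) and the definition. The same $N$ points are $c/A_N$-separated. By volume comparison, the $i$th smallest of $\lambda_1,\dots,\lambda_{N-1}$ is at least $ci^{1/m}/A_N$. Hence $V_N^2\le CA_N^2\sum_{i<N}i^{-2/m}$. The matching lower bound follows from (3).

(iii) The first claim follows from the Borel–Cantelli lemma. For the second, let $\alpha=2^{1/(m+1)}$, which has degree $m+1$. The product of the conjugates of a nonzero element of $\mathbb Z[\alpha]$ has modulus at least one.

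The number $\|j\cdot\vartheta\|$ is such an element, and its other $m$ conjugates are $\mathcal O(|j|_\infty)$. So $\|j\cdot\vartheta\|\ge c|j|_\infty^{-m}$.

Next let $n_i$ be the integer nearest to $n\alpha^i$. The element $\sum_{i=0}^mn_i\alpha^{m-i}$ is positive and $\mathcal O(n)$. Its other conjugates are $\mathcal O(\lambda_n)$, since $\sum_{i=0}^m\zeta^i=0$ for every $(m+1)$th root of unity $\zeta\ne1$. So $n\lambda_n^m\ge c$.

(iv) Draw $\vartheta=(i_1,i_2)/Q$ with $i_1,i_2$ independent and uniform modulo $Q$. The event $E=\{\gcd(i_1,i_2,Q)=1\}$ has probability at least $6/\pi^2$. On $E$, $\lambda_n>0$ for $1\le n<Q$.

Each $n\vartheta$ is uniform on a grid $(Q'^{-1}\mathbb Z/\mathbb Z)^2$ with $Q'\le Q$. Summing over that grid gives $\mathbb E[\lambda_n^{-2}\mid E]\le C\log Q$. The sum of $V_N^2/N$ over $N=Q$ and the powers of two below $Q$ therefore has conditional mean at most $C\log^2Q$. Choose an outcome meeting this bound, discard repeated prices, and use monotonicity of $V_N$. ∎

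## B Proof of Results in Section 3

We may assume that $h$ is below a small constant. Otherwise (3) gives $\mathfrak r(\eta,\beta)\ge c$, the first claim of Theorem 3.1 is trivial, and Step 3 of its proof gives the second. We write ${\rm osc}$ for supremum minus infimum.

**Lemma B.1.** On one period, $\|\psi_{N,k}\|_2\le CV_N$, $\|\psi_{N,k}'\|_2\le CNV_N$ and $\|\psi_{N,k}\|_1\le CA_N$.

*Proof.* The first two bounds follow from Parseval's identity. For the third, consider
$$\mu(\xi)=\frac{{\rm e}(-\xi_k)-1}{\sum_l|{\rm e}(\xi_l)-1|^2}$$
on $(\mathbb R/\mathbb Z)^K\setminus\{0\}$. Its derivatives of order $r$ are $\mathcal O(|\xi|^{-1-r})$. Split it by a smooth dyadic partition of unity. By integration by parts, the piece supported on $|\xi|\asymp2^{-i}$ has Fourier coefficients
$$\mathcal O\big(2^i2^{-iK}(1+2^{-i}|j|)^{-K-1}\big),\qquad j\in\mathbb Z^K.$$
Their absolute sum is $\mathcal O(2^i)$.

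The points $n\theta$ with $0<|n|<N$ are at distance at least $c/A_N$ from zero. Keep the pieces with $2^i\le CA_N$. Their sum $\sum_jc_j{\rm e}(j\cdot\xi)$ equals $\mu$ at these points, vanishes at zero, and has $\sum_j|c_j|\le CA_N$. Consequently
$$\psi_{N,k}(z)=\sum_jc_j\mathcal V_N(z+j\cdot\theta).$$
Here $\mathcal V_N(z)=\sum_n\varrho(n/N){\rm e}(nz)$ is the de la Vallée Poussin kernel, which has $\|\mathcal V_N\|_1\le3$. ∎

**Lemma B.2.** Let $G,\tilde G\in\mathcal H$. On any domain interval of length at most $C$:

(a) $[r]_{G,N}\le C\|r\|_\infty/\beta$.

(b) $[\phi r]_{G,N}\le C(\|\phi\|_\infty+\|\phi'\|_\infty)[r]_{G,N}$ for Lipschitz $\phi$.

(c) $[r]_{G,N}\le C(1+N\sqrt\epsilon)[r]_{\tilde G,N}$, where $\epsilon={\rm osc}(G-\tilde G)$.

*Proof.* Part (a) follows from the $L^1$ bound in Lemma B.1. Part (b) follows by integration by parts, since the seminorms control integrals over all subintervals.

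For (c), adding a constant to $G$ does not change the seminorm, so assume $|G-\tilde G|\le\epsilon$. Put
$$\phi=\big(\psi_{N,k}(z-G)-\psi_{N,k}(z-\tilde G)\big)\mathbf 1_I.$$
The segment from $G$ to $\tilde G$ lies in $\mathcal H$. Lemma B.1 therefore gives $\|\phi\|_1\le C\min\{A_N,\epsilon NV_N\}$. It also gives ${\rm Var}(\phi)\le CNV_N$, where ${\rm Var}$ is total variation, including the jumps at the ends of $I$.

For almost every $t>0$, the sets $\{\phi>t\}$ and $\{\phi<-t\}$ together consist of $n(t)$ intervals of total length $l(t)$. We have $\int n(t)\,dt\le{\rm Var}(\phi)$ and $\int l(t)\,dt=\|\phi\|_1$. The layer-cake formula and the Cauchy–Schwarz inequality give
$$\Big|\int\phi r\Big|\le[r]\int_0^\infty\big(\eta\sqrt{n(t)l(t)}+\beta l(t)\big)dt\le C[r]\big(N\sqrt\epsilon\,\eta V_N+\beta A_N\big).$$
Divide by $\nu_N$. ∎

**Lemma B.3 (Stability).** Let $N\ge2$ with $V_N<\infty$, and let $1\le u_2-u_1\le M$. Suppose the derivatives of $a:\mathbb R\to\mathbb R$ of orders $1,\dots,s$ are bounded by $C$. Put $r_k=a(\cdot+\theta_k)-a$ and $\gamma=\max_k[r_k]_{{\rm id},N}$, with domain $[u_1,u_2]$. Then
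$${\rm osc}_{[u_1,u_2+1]}\,a\le C(N^{-s}+\gamma\nu_N).$$

*Proof.* **Step 1. The residual $r_K$.** On a subinterval $I_0$ of length $1/N$, $r_K$ is within $CN^{-s}$ of a polynomial $P$ of degree less than $s$. Equivalence of norms on such polynomials gives $\sup_{I_0}|P|\le CN\sup_{I\subset I_0}|\int_IP|$. Using (3),
$$\sup_{[u_1,u_2]}|r_K|\le C\big(N^{-s}+\gamma(\eta\sqrt N+\beta)\big)\le C(N^{-s}+\gamma\nu_N).\tag{4}$$

**Step 2. Periodization.** Normalize $a(u_1)=0$. Take a fixed smooth bump $\chi$, translated to have support in $[u_1,u_1+2]$, whose integer translates sum to one. The function $\bar a=\sum_j(\chi a)(\cdot+j)$ is 1-periodic and has $s$ bounded derivatives. On $[u_1,u_2+1]$,
$$d(u):=a(u)-\bar a(u)=\sum_j\chi(u+j)\big(a(u)-a(u+j)\big).$$
Since $\theta_K=1$, telescoping expresses $d$ as a sum of boundedly many terms $\pm\chi(u+j)r_K(u+i)$. Each is supported on an interval where $u+i\in[u_1,u_2]$. Hence $\sup|d|$ obeys the bound in (4).

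The seminorm $[\cdot]_{{\rm id},N}$ is translation invariant, so Lemma B.2(b) also gives $[d]_{{\rm id},N}\le C\gamma$. It follows that
$$\bar r_k:=\bar a(\cdot+\theta_k)-\bar a=r_k-d(\cdot+\theta_k)+d$$
has seminorm at most $C\gamma$ on $[u_1,u_1+1]$.

**Step 3. Inversion.** Comparing Fourier coefficients,
$$\sum_k\int_{u_1}^{u_1+1}\psi_{N,k}(z-u)\bar r_k(u)\,du=(\mathcal V_N*\bar a)(z)-\int_0^1\bar a .$$
The left side is $\mathcal O(\gamma\nu_N)$. The kernel $\mathcal V_N$ has bounded $L^1$ norm and reproduces trigonometric polynomials of degree at most $N/2$. By Jackson's theorem, such polynomials approximate $\bar a$ uniformly to within $CN^{-s}$. Hence ${\rm osc}\,\bar a\le C(N^{-s}+\gamma\nu_N)$. Add the bound on $d$. ∎

**Lemma B.4 (Transfer maps).** Let $w_\pm=H^{-1}(u_\pm)$ and $E_k=\hat g_k-g_k$. With probability at least $1-C/T$,
$$[w_-+32h,\ w_+-32h]\subset J\subset J_0:=[w_-+19h,\ w_+-19h],\qquad\sup_J|E_k|\le Ch .$$
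If $s\ge2$, on the same event $[E_k]_{H,N}\le C$ for all $k$ and all $2\le N\le N_*$.

*Proof.* **Step 1. Bin averages.** Consider all $j$ with $10jh\in[w_-,w_+]$. This deterministic set includes every index used by the algorithm. We have
$$\{|w-10jh|\le h\}\subset\mathcal X_j\subset\{|w-10jh|\le3h\}.$$
Therefore $\mu_{jk}:=\mathbb E\gamma_{tjk}\asymp\mathbb P(\mathcal X_j)\ge ch$.

Put $\bar w_j=\mathbb E[w(X)\mid\mathcal X_j]$ and $\bar q_{jk}=\mathbb E[\gamma_{tjk}(1-y_t)]/\mu_{jk}$. The latter is an average of $g_k(w(X))$ over the bin, with weights $\pi_0/\hat\pi_0=1+\mathcal O(h)$. The averaged function varies by $\mathcal O(h)$, so removing the weights costs $\mathcal O(h^2)$. Taylor expansion then gives $\bar q_{jk}=g_k(\bar w_j)+\mathcal O(\beta)$.

Define
$$\xi_{jk}=\frac1{|\mathcal I_1|\mu_{jk}}\sum_{t\in\mathcal I_1}\gamma_{tjk}(1-y_t-\bar q_{jk}),\qquad\sigma=\eta/\sqrt h\le h^{(\bar s+1)/2}.$$
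By Bernstein's inequality and a union bound, $|\xi_{jk}|\le C\sigma$ and the sample mean of $\gamma_{tjk}$ is $\mu_{jk}(1+\mathcal O(\sigma))$, for all $j,k$. Thus
$$\hat q_{jk}=g_k(\bar w_j)+\xi_{jk}+\mathcal O(\beta).\tag{5}$$
All these bins are occupied, so $w_--h\le\underline w\le w_-+12h$, and similarly at the upper end. This gives the inclusions. By (5), each interpolation point is within $Ch$ of $(10jh,g_k(10jh))$. This gives the uniform bound.

**Step 2. Linearization.** Let $s\ge2$, so that $\beta=h^2$ and $\sigma\le h^{3/2}$. The nodes satisfy $|\hat q_{j1}-10jh|\le4h$. Adding the unused indices from Step 1 therefore leaves the interpolant unchanged on $J$, and we use it to define $E_k$ on $J_0$.

Put $\zeta_{jk}=\xi_{jk}-g_k'(\bar w_j)\xi_{j1}$. By (5), $\hat q_{jk}-g_k(\hat q_{j1})=\zeta_{jk}+\mathcal O(h^2)$. Linear interpolation of $g_k$ costs a further $\mathcal O(h^2)$.

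Let $\Lambda_j$ be the hat functions for the deterministic nodes $\bar w_j$. These nodes have spacing of order $h$ and differ from $\hat q_{j1}$ by $\mathcal O(h^{3/2})$. The two systems of hat functions thus differ by $\mathcal O(h^{1/2})$. Since $|\zeta_{jk}|\le Ch^{3/2}$,
$$E_k=\sum_j\zeta_{jk}\Lambda_j+\mathcal O(\beta)\quad\text{on }J_0 .$$

**Step 3. Test functions.** Fix a deterministic $\Psi$ supported in $J_0$, and put $c_j=\int\Psi\Lambda_j$. Then $\sum_jc_j^2\le Ch\|\Psi\|_2^2$. The bins are disjoint, so $\sum_jc_j\zeta_{jk}$ is a mean of i.i.d. centered variables with variance at most $C\|\Psi\|_2^2$ and modulus at most $C\|\Psi\|_2/\sqrt h$. By Bernstein's inequality, with probability at least $1-T^{-20}$,
$$\Big|\int\Psi E_k\Big|\le C(\eta\|\Psi\|_2+\beta\|\Psi\|_1).$$
Apply this to $\mathbf 1_I$ and $\mathbf 1_I\psi_{N,l}(z-H)$, with $z\in[0,1]$ and the endpoints of $I$ on a grid of mesh $T^{-4}$. Lemma B.1 gives the required bounds at grid points.

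Rounding errors are negligible because $N_*\le T$ and $\|\psi_{N,l}\|_\infty+\|\psi_{N,l}'\|_\infty\le CN^{3/2}V_N$. In $[E_k]$, intervals shorter than $1/T$ are handled by the uniform bound. ∎

**Proof of Theorem 3.1.** For the first two steps, work on the event of Lemma B.4. Write $H(J)=[u_1,u_2]$. Its length lies in $[1,M]$. For $G\in\mathcal H$, put $a_G=G\circ H^{-1}-{\rm id}$ and $r_{G,k}=G\circ g_k-G-\theta_k$. Then
$$r_{G,k}(H^{-1}(u))=a_G(u+\theta_k)-a_G(u),\qquad r_{H,k}=0 .$$
Let $\epsilon(G)={\rm osc}_{[u_1,u_2+1]}\,a_G$. This is at most $C$ and at least ${\rm osc}_J(G-H)$.

**Step 1. Error of $\hat H$.** If $s=1$, then $|\hat r_{G,k}-r_{G,k}|\le C\beta$ for every $G\in\mathcal H$. Comparison with $G=H$ gives $|r_{\hat H,k}|\le C\beta$. Lemmas B.2(a) and B.3, optimized over $N$, give $\epsilon(\hat H)\le C\mathfrak r(\eta,\beta)$.

Now let $s\ge2$. For every $G\in\mathcal H$,
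$$\hat r_{G,k}-r_{G,k}=(G'\circ g_k)E_k+\mathcal O(\beta).$$
Lemmas B.2(a,b) and B.4 imply $[\hat r_{G,k}-r_{G,k}]_{H,N}\le C$, simultaneously for all $G$.

Put $N=2^i$ and $\epsilon_i=\epsilon(G_i)$. Changing the coordinate to $G_{i-1}$ by Lemma B.2(c), and comparing $G_i$ with $H$, gives
$$[r_{G_i,k}]_{G_{i-1},N}\le C(1+N\sqrt{\epsilon_{i-1}}).$$
Changing back gives $[r_{G_i,k}]_{H,N}\le C(1+N^2\epsilon_{i-1})$. Now substitute $u=H(\omega)$. Lemma B.2(b) absorbs the Jacobian, and Lemma B.3 yields
$$\epsilon_i\le CN^{-s}+C\nu_N(1+N^2\epsilon_{i-1}).$$

Since $\nu_N\le\nu_{N_*}\le N_*^{-s}$ and $s\ge2$, the numbers $D_i=1+2^{is}\epsilon_i$ satisfy
$$D_i\le C_1+C_12^{-(i_*-i)}D_{i-1},\qquad D_0\le C_1 .$$
Unrolling gives $D_{i_*}\le C_1\sum_{j\ge0}C_1^j2^{-j(j-1)/2}\le C$. So $\epsilon(\hat H)\le CN_*^{-s}$.

Finally, $\mathfrak r(\eta,\beta)\ge(2N_*)^{-s}$. For $N\le2N_*$ this follows from the term $N^{-s}$. For larger $N$ it follows from $\nu_N\ge\nu_{2N_*}>(2N_*)^{-s}$.

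**Step 2. Demand.** The interval $[u_-,u_++1]$ exceeds $[u_1,u_2+1]$ by at most $Ch$ at each end. Write $a=a_{\hat H}$. For $s=1$, the extension adds $C\beta$ to the oscillation. For $s\ge2$, use $|a(u-t)-2a(u)+a(u+t)|\le Ct^2$ at each endpoint $u$. In both cases, the oscillation on the larger interval is at most $C(\epsilon(\hat H)+\beta)\le C\mathfrak r(\eta,\beta)$. The first claim follows from
$$\hat H(\hat Q(w(x),p))-\hat H(q(x,p))=a(u(x))-a(u(x)+p-1).$$

**Step 3. Robust values.** Condition on $\mathcal I_1$. The functions $\tilde q_t$ are uniformly bounded and Lipschitz in $p$. Taylor expansion and Assumption 2.4 give
$$\mathbb E[\tilde q_t(p)\mid x_t]=\hat Q(w(x_t),p)+\mathcal O(\min\{1,b^{\bar s}\}).$$
Since $W,\hat W\ge1/M$, (1) gives $|\hat R_\delta-R_\delta|\le M\sup_\alpha\alpha|\hat W-W|$.

Let $k_\alpha(p)=\alpha(1-e^{-p/\alpha})=\int_0^pe^{-t/\alpha}dt$. These functions are 1-Lipschitz and bounded by $2$. They also satisfy $\sup_{p\in\mathcal P}|k_\alpha(p)-k_{\alpha'}(p)|=|k_\alpha(2)-k_{\alpha'}(2)|$, so they have a uniform $\varepsilon$-cover of size $C/\varepsilon$.

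For $0<\varepsilon\le1$, the $L^2$ covering numbers of $\Pi$ are at most $(C/\varepsilon)^{2d_\Pi}$ under every probability measure (Haussler, 1995). Symmetrization and Dudley's inequality therefore bound the expected uniform deviation of the sample mean of
$$(1-\tilde q_t(\pi(x_t)))\,k_\alpha(\pi(x_t))$$
by $C\sqrt{d_\Pi/T}$. Its bias for $\alpha(1-W)$ is at most $C\mathfrak r(\eta,\beta)$ on the event of Lemma B.4, and at most $C$ otherwise. ∎

## C Proof of Results in Section 4

### C.1 Reduction to Testing

Let $X$ be uniform on $[0,2]\times[0,1]^2$, and write $x$ for its first coordinate. Prices are uniform on the menu, and $\hat\pi_0=\pi_0$. Put $\rho=e^{-\delta}/4$ and $\hat w=\rho+\kappa x$, where $0<\kappa\le\rho/10$ is chosen below. All no-purchase probabilities will lie in $[\rho/2,2\rho]$.

The objective in (1) is then at most $\alpha\log(2/\rho)$. At $\alpha=1/\log(1/\rho)$ it is at least $\alpha\log(4/3)$. So the supremum can be restricted to $\alpha\ge c$, where $k_\alpha\in[c,2]$. By the mean value theorem, changing a policy's no-purchase probability from $q$ to $q'$ changes its robust value by at least
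$$c\,\mathbb E(q-q')_+-C\,\mathbb E(q'-q)_+ .\tag{6}$$

**The two policies.** The baseline model has $q(x,1+\theta)=\rho+\kappa(x+\theta)$. Let $\pi_2(x)=1+(1-x)_+$. At $\kappa=0$, the objective in (1) increases strictly with the price, uniformly over $\alpha\ge c$. So the value of $\pi_2$ lies strictly between the values of the constant prices $1$ and $2$. Fix $\kappa>0$ small enough to preserve this.

By continuity, some threshold policy $\pi_1(x)=1+\mathbf 1\{x>x_0\}$ has the same baseline value as $\pi_2$. Set $\Pi_0=\{\pi_1,\pi_2\}$.

**The models.** Let $\Phi$ be an increasing bi-Lipschitz map of $\mathbb R$ such that $a=\Phi^{-1}-{\rm id}$ is 1-periodic. Take $u=\Phi^{-1}(x)$. Take $F_Z=\rho+\kappa\Phi$ on $\Phi^{-1}([-1,4])$ and complete it to a CDF. Then
$$q(x,1+\theta)=\rho+\kappa\Gamma_\theta(x),\qquad\Gamma_\theta(x)=\Phi(\Phi^{-1}(x)+\theta).$$
In particular, $w=\hat w$. In each construction below, the bi-Lipschitz constant and the first $s$ derivatives of $a$ are uniformly bounded. The assumptions therefore hold for $M\ge M_0$.

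Since $\Gamma_0(x)=x$ and $\Gamma_1(x)=x+1$, the value of $\pi_1$ does not depend on $\Phi$. Under $\pi_2$, the no-purchase probability is unchanged for $x>1$. For $x\le1$, it exceeds the baseline by $\kappa(\Phi(a(x))-\Phi(a(0)))$. Suppose that, for one choice of sign,
$$\pm(a(0)-a(x))\ge-\epsilon\ \text{ for all }x,\qquad\pm\int_0^1(a(0)-a(x))\,dx\ge\tau/2-\epsilon .\tag{7}$$
Then (6) gives $\pm(R_\delta(\pi_2)-R_\delta(\pi_1))\ge c\tau-C\epsilon$.

It now suffices to construct one prior for each sign such that the two laws of the data have total variation distance at most $1/2$. Every learner then chooses the wrong policy with probability at least $1/4$ under one of the priors. The minimax regret is at least $(c\tau-C\epsilon)/4$.

### C.2 Proof of Theorem 4.2

For part (i), set $b=0$. Let $N\ge2$ be the smallest integer with $V_N/\sqrt T+b^sA_N\ge N^{-s}$. Evaluating Definition 2.5 at $N-1$ gives $\mathfrak r(T^{-1/2},b^s)\le2^{s+1}N^{-s}$. Put $\tau=c_1N^{-s}$ with $c_1$ small. We prove a lower bound $c\tau$, using
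$$|\Gamma_\theta(x)-x-\theta|\le C|a(x+\theta)-a(x)|.\tag{8}$$

**Case 1: $V_N/\sqrt T\ge N^{-s}/2$.** Take
$$a(z)=\pm\tau\sum_{1\le n<N}d_n\cos(2\pi nz),\qquad d_n=\lambda_n^{-2}/V_N^2 .$$
If some $\lambda_n$ vanishes, put all the weight on that $n$. The first $s$ derivatives of $a$ are at most $1/2$, and (7) holds with $\epsilon=0$. By (8) and Parseval's identity, the KL divergence between the two data laws is at most
$$CT\tau^2\sum_nd_n^2\lambda_n^2=CT\tau^2/V_N^2\le1/2 .$$
Pinsker's inequality completes this case and proves (i).

For (iii), use $N=1+\lceil T^{1/(2s+1)}\rceil$ and $d_n=1/(N-1)$. With uniform logged prices, the divergence is at most $CT\tau^2/(N-1)\le1/2$.

**Case 2: Case 1 fails.** Then $K\ge3$ and $b^sA_N\ge N^{-s}/2$. Choose $n<N$ with $\lambda_n=1/A_N$, and take $a(z)=\pm\tau\cos(2\pi nz)$. By (8),
$$|\Gamma_{\theta_k}(\xi)-\xi-\theta_k|\le C\tau\lambda_n\le Cc_1b^s .$$
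We cancel this discrepancy by mixing customer types that $\hat w$ does not distinguish.

**Step 1. A small oscillation.** Choose $\ell\in[b/4,b/2]$ such that $\|(\theta_k-\theta_l)/\ell\|\ge1/(4K^2)$ for all $k\ne l$. To see that this is possible, draw $1/\ell$ uniformly from $[2/b,4/b]$. All gaps are at least $b$, so each pair fails with probability at most $3/(4K^2)$.

Fix a smooth 1-periodic $\chi$, supported within $1/(8K^2)$ of the integers, with $|\chi|,|\chi'|\le1/2$, that takes two values $\pm c_2\ne0$. Put $\Xi(z)=z+\ell^s\chi(z/\ell)$. Replace the noise CDF by $F_Z=\rho+\kappa\,\Xi\circ\Phi$, which still satisfies Assumption 2.3.

A customer with $u=\Phi^{-1}(\xi)$ has no-purchase probabilities $\rho+\kappa\mathbf g_k(\xi)$ on the menu, where
$$\mathbf g_k(\xi)=\Xi(\Gamma_{\theta_k}(\xi))=\xi+\theta_k+\ell^s\chi((\xi+\theta_k)/\ell)+\mathcal O(c_1b^s).$$

**Step 2. Convex hulls.** We claim that for every $x'$, the convex hull of $\{\mathbf g(\xi):|\xi-x'|\le b/2\}\subset\mathbb R^K$ contains a ball of radius $c_3b^s$ about $x'\mathbf 1+\theta$.

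Given a unit vector $v$, choose $k$ with $|v_k|\ge K^{-1/2}$. Consider a side of $x'$ on which $(\xi-x')\langle v,\mathbf 1\rangle\ge0$. Within distance $\ell$ on that side, choose $\xi$ with $\chi((\xi+\theta_k)/\ell)=c_2\,{\rm sign}(v_k)$. The corresponding terms vanish for all $l\ne k$. For small $c_1$,
$$\langle v,\mathbf g(\xi)-x'\mathbf 1-\theta\rangle\ge c_2\ell^sK^{-1/2}-Cc_1b^s\ge c_3b^s .$$
The separating hyperplane theorem proves the claim.

Given $x$, put $\xi_0=x+b(x-1)$. Take a small constant $c_4\le1/3$, and define $x'$ by $x=c_4\xi_0+(1-c_4)x'$. Since $\mathbf g(\xi_0)=\xi_0\mathbf 1+\theta+\mathcal O(b^s)$, the claim gives a probability measure $\mu_x$ on $[x-b,x+b]$ with
$$\mu_x\{\xi_0\}\ge c_4,\qquad\int\mathbf g\,d\mu_x=x\mathbf 1+\theta .\tag{9}$$
These constraints define a compact-valued correspondence with closed graph, so $\mu_x$ can be chosen measurably.

**Step 3. The priors.** Divide the range of the second context coordinate into $T^2$ equal intervals. Give each interval an independent uniform label in $[0,1]$. Define $\xi(X)$ by evaluating the quantile function of $\mu_x$ at the sum, modulo one, of the third coordinate and the label. Set $u(X)=\Phi^{-1}(\xi(X))$.

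For every choice of labels, $\xi$ has law $\mu_x$ given $x$. Since $\xi_0$ is uniform on $[-b,2+b]$, Assumption 2.2 holds. Also $|w-\hat w|\le2\kappa b\le b$.

With probability at least $1/2$, no two observations share an interval. Conditionally on such contexts and on the prices, (9) shows that the outcomes have the baseline law under either prior. The total variation distance is therefore at most $1/2$.

Given $x$, the no-purchase probability at price $1+\theta$ is $\rho+\kappa\Gamma_\theta(x)+\mathcal O(b^s)$. For $s=1$ this is immediate. For $s=2$, the first coordinate of (9) gives $\int\xi\,d\mu_x=x+\mathcal O(b^2)$, and Taylor expansion applies.

By (6), the regret is at least $c\tau-Cb^s$. Lemma 2.7(i) gives $\tau\ge c\,\mathfrak r(T^{-1/2},b^s)\ge c(b^s)^{sm/(sm+1)}$. The term $Cb^s$ is thus negligible when $b\le b_0$. ∎

### C.3 Proof of Theorem 4.3

We may assume $0<\varepsilon<1/(3m+3)$. Let $1/\iota$ be a multiple of $8$ of order $T^\varepsilon$, and set
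$$\ell=T^{-1/3},\qquad\tau=T^{-\frac m{3m+3}-\varepsilon},\qquad n=\Big\lceil\frac{100\tau}{\ell\iota}\Big\rceil,\qquad L=1024n .$$
Then $\ell=o(\tau)$ and $L=\mathcal O(T^{1/(3m+3)})$. Products of maps below denote composition.

**Step 1. A tower of intervals.** Let $I=[-40\tau,40\tau]$. By Definition 2.6, for large $T$ the intervals $I+j\cdot\vartheta$ with $|j|_\infty\le L$ are disjoint modulo one.

We will choose increasing homeomorphisms $\phi_j$ of $I$, equal to the identity when $|j|_\infty=L$. Define
$$\Phi(y+j\cdot\vartheta+i)=\phi_j(y)+j\cdot\vartheta+i\qquad(y\in I,\ i\in\mathbb Z),$$
and let $\Phi$ be the identity elsewhere.

If $j$ and $j'=j+e_k$ are both in the box, then $\Gamma_{\vartheta_k}$ maps the $j$th interval to the $j'$th by $\phi_{j'}\phi_j^{-1}$. Elsewhere it is a translation. Thus the data depend on $\Phi$ only through these *edge maps*.

**Step 2. A switch.** Fix a smooth 1-periodic vector field $\chi$ that vanishes at the integers, is positive elsewhere, and equals $1$ on $[1/8,7/8]$. Let $\mathsf S_\sigma$ be its flow on the cell $[0,1]$. Parametrize the interior of the cell by $y=\mathsf S_t(1/2)$, $t\in\mathbb R$. In this coordinate $\mathsf S_\sigma$ is a translation, and $y=1/2+t$ for $|t|\le3/8$.

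Call the $t$-interval $[i\iota,(i+1)\iota]$ an even or odd *slot*, according to the parity of $i$. Let $\mathsf B$ be the identity on odd slots. On each even slot, identified affinely with $[0,1]$, let $\mathsf B$ be the piecewise linear map with $0\mapsto0$, $\frac12\mapsto\frac14$ and $1\mapsto1$. Then $\mathsf B$ commutes with $\mathsf S_{2\iota}$, and
$$\mathsf B'=\mathsf S_{-\iota}\mathsf B\mathsf S_\iota$$
is the identity on even slots. We have $\partial_y\mathsf S_\sigma(y)=\chi(\mathsf S_\sigma y)/\chi(y)\asymp1$ for $|\sigma|\le2$. So these flows, $\mathsf B$ and $\mathsf B'$ are all uniformly bi-Lipschitz in $y$.

Let $U$ be the union of the parts $[\frac14,\frac12]$ of the even slots contained in $|t|\le1/4$. Let $\Delta$ be an increasing bi-Lipschitz map equal to the identity off $U$. The maps $\mathsf B^i\Delta\mathsf B^{-i}$, $i\ge0$, act on the parts $[2^{-i-2},2^{-i-1}]$ of those slots, as affinely rescaled copies of $\Delta$. Hence
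$$\mathsf A=\prod_{i\ge0}\mathsf B^i\Delta\mathsf B^{-i}$$
has the same bi-Lipschitz constant as $\Delta$ and is the identity on odd slots. Conjugation by $\mathsf B$ removes the factor $i=0$, whereas $\mathsf B'$ commutes with $\mathsf A$. Therefore
$$\mathsf A\mathsf B\mathsf A^{-1}\mathsf B^{-1}=\Delta,\qquad\mathsf A\mathsf B'\mathsf A^{-1}\mathsf B'^{-1}={\rm id}.\tag{10}$$

A *grid* with offset $o$ consists of the cells $\ell(o+i+[0,1])$, $i\in\mathbb Z$, contained in $I$. We apply the construction, rescaled, in every cell of a grid and extend by the identity. Each resulting map moves points by at most $\ell$.

**Step 3. Fragmentation.** Use the 64 offsets in $\{0,\frac12\}+\frac\iota{16}\{0,\dots,31\}$. The midpoints of the components of the sets $\ell(U+o+\mathbb Z)$ partition the lattice $(\ell\iota/16)\mathbb Z$ into 64 classes. Each component has radius $\ell\iota/8$. Let $\Lambda_i$ be the sum of the lattice hat functions in the first $i$ classes. Then $\Lambda_0=0$, $\Lambda_{64}=1$ and $|\Lambda_i'|\le16/(\ell\iota)$.

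For either sign, put
$$v(y)=\mp\min\{\tau,(2\tau-|y|/8)_+\},\qquad\Psi_p={\rm id}+(p/n)v\quad(0\le p\le n).$$
Write $\Psi_p\Psi_{p-1}^{-1}={\rm id}+v_p$. Then $|v_p|\le\ell\iota/100$ and $|v_p'|\le1/7$, so $|(\Lambda_iv_p)'|\le1/2$. Define
$$\Delta_{p,i}=({\rm id}+\Lambda_iv_p)({\rm id}+\Lambda_{i-1}v_p)^{-1}.$$
This map moves only points of $[-16\tau,16\tau]$ that lie within $\ell\iota(\frac1{16}+\frac1{100})$ of the $i$th class. It is therefore supported in the set $U$ of the $i$th grid.

Applied in lexicographic order, the $64n$ maps $\Delta_{p,i}$ have product ${\rm id}+v$. Their partial products are $({\rm id}+\Lambda_iv_p)\Psi_{p-1}$, which are uniformly bi-Lipschitz.

Replace each $\Delta_{p,i}$ by a *block* of eight letters, applied in the order
$${\rm id},\ \mathsf B^{-1},\ {\rm id},\ \mathsf A^{-1},\ {\rm id},\ \mathsf B,\ {\rm id},\ \mathsf A .$$
Call this version *on*. The *off* version uses $\mathsf B'$ in place of $\mathsf B$. By (10), the products of the two versions are $\Delta_{p,i}$ and the identity.

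**Step 4. The priors.** Concatenate the blocks for the two signs, giving $L$ letters. Under hypothesis $\pm$, turn on the blocks for that sign and turn off the others. Let $\psi_i$ be the product of the first $i$ letters. Assign the vertex $j$ to layer $L-|j|_\infty$.

Within each block, we randomize the layers just before and just after its second and sixth letters. For every vertex $j$ in these layers and every cell of the block's grid, draw an independent shift $\sigma$. It is drawn from $2\iota\mathbb Z$ if the block is on, and from $\iota+2\iota\mathbb Z$ if it is off. The weights are proportional to $\varphi(\sigma)$, where $\varphi$ is a fixed smooth density supported in $[-1,1]$.

Let $\mathsf S_{\sigma_j}$ apply these shifts cell by cell, with $\sigma_j=0$ in the other layers. Set
$$\phi_j=\mathsf S_{\sigma_j}\psi_{L-|j|_\infty}.$$

Each $\phi_j$ is a partial product from Step 3, possibly empty, followed by at most four nontrivial letters and one flow. So $\Phi$ is bi-Lipschitz with an absolute constant, and each $\phi_j$ is within $C\ell$ of some $\Psi_p$ for the active sign. Also $\phi_0={\rm id}+v$.

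It follows that $a(0)=\pm\tau$ and $|a|\le\tau+C\ell$. Since $v$ is supported in $[-16\tau,16\tau]$, we have $|a|\le C\ell$ on at least half of each period. Thus (7) holds with $\epsilon=C\ell=o(\tau)$ for every draw of the shifts.

**Step 5. The switches are hidden.** If $\sigma\in2\iota\mathbb Z$, then
$$\mathsf S_{\sigma'}\mathsf B^{\pm1}\mathsf S_{-\sigma}=\mathsf S_{\sigma'-\sigma}\mathsf B^{\pm1}.$$
If $\sigma\in\iota+2\iota\mathbb Z$, then
$$\mathsf S_{\sigma'}\mathsf B'^{\pm1}\mathsf S_{-\sigma}=\mathsf S_{\sigma'-\sigma}\mathsf B^{\pm1}.$$
The letters $\mathsf A^{\pm1}$ join layers that are not randomized. Hence every edge map is one of
$$\mathsf A^{\pm1},\qquad\mathsf S_{\sigma_{j'}-\sigma_j},\qquad\mathsf S_{\sigma_{j'}-\sigma_j}\mathsf B^{\pm1},$$
with the same formula under both hypotheses. These formulas define a likelihood $\mathcal L$ for arbitrary real shifts in $[-1,1]$. The two hypotheses differ only in the lattices from which the shifts are drawn.

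Fix all shifts but one, called $\sigma$. It affects the no-purchase probability only on a set of contexts of probability $\mathcal O(\ell)$. On that set, the derivative of each fixed positive order in $\sigma$ is $\mathcal O(\ell)$.

Let $p_\sigma$ be the density of one observation. For $i\ge1$, the variable $\partial_\sigma^ip_\sigma/p_\sigma$ has mean zero and second moment at most $C_i\ell^3$. Expand $\partial_\sigma^r\mathcal L/\mathcal L$ by the Leibniz rule. Terms that differentiate different sets of observations are orthogonal, so
$$\|\partial_\sigma^r\mathcal L\|_1^2\le\mathbb E(\partial_\sigma^r\mathcal L/\mathcal L)^2\le C_r\sum_{i=1}^r(T\ell^3)^i\le C_r' .\tag{11}$$

For smooth compactly supported $F$ and $r\ge2$, Poisson summation gives, for either lattice,
$$\Big|2\iota\sum_\sigma F(\sigma)-\int F\Big|\le C_r\iota^r\|F^{(r)}\|_1 .$$
Apply this to $F=\varphi\mathcal L$, integrate over the data, and use (11). Apply it also to $F=\varphi$ to control the normalization. Changing the lattice of one shift thus changes the data law by at most $C_r\iota^r$ in total variation, uniformly in the other shifts.

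The randomized cells are disjoint modulo one apart from endpoints, so there are at most $1/\ell$ shifts. Changing them one at a time bounds the distance between the hypotheses by $C_r\iota^r/\ell$. This tends to zero for fixed $r>1/\varepsilon$. By Appendix C.1, $\mathfrak M(T,0)\ge c\tau$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### C.4 Proof of Corollary 4.4

We use three facts. First, $\mathfrak r(t\eta,t\beta)\le t\,\mathfrak r(\eta,\beta)$ for $t\ge1$. Second, (3) gives $\mathfrak r(\eta,\beta+\eta)\le2\mathfrak r(\eta,\beta)$ and $\mathfrak r(T^{-1/2},0)\ge cT^{-1/2}$. Third, $\mathfrak M(T,b)$ is nondecreasing in $b$.

(i) For $s\ge2$ we have $\beta\le b^2+\eta$. For $s=1$ and $b\ge T^{-1/3}$ we have $\beta\le b\sqrt{\log T}$. Theorem 4.1 then gives the upper bound. The lower bound is Theorem 4.2(ii) for $s\le2$. For $s\ge3$, it follows from Theorem 4.2(i) and $b^2\le T^{-1/2}$.

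(ii) Balancing the terms in Definition 2.5 with Lemma 2.7(ii) shows that, up to $T^{o(1)}$, $\mathfrak r(T^{-1/2},\beta)$ equals
$$T^{-\frac s{2s+\max(2/m,\,1)}}+\beta^{\frac{sm}{sm+1}} .$$
This proves the claim in the regimes of part (i). For $s=1$ and $b<T^{-1/3}$, Theorem 4.1 gives $T^{-m/(3m+3)+o(1)}$, and Theorem 4.3 matches it.

(iii) Here $\lambda_Q=0$, so $\mathfrak r\ge Q^{-s}$ and Theorem 4.2(i) applies. For the upper bound, use Theorem 4.1 and Lemma 2.7(iv) with $N=\min\{Q,\lceil T^{1/(2s+1)}\rceil\}$. ∎
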